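# Variance-Optimal Stochastic Quantization in a Single Scan: Sharp Discretization Error and Summaries of Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision training benefits from quantization levels that minimize the variance of stochastic rounding. The ZipML framework finds such levels in one scan by restricting them to $M$ candidate points. For $k$ intervals, it bounds the resulting loss by an additive $O(1/(Mk))$ under three regularity conditions. We ask: *how much must a single scan remember in order to come within a factor $1+\varepsilon$ of the optimal variance on every input?*

For fixed candidates, we remove one condition and improve the loss to $O(1/M^2)$, with the best possible constant. By choosing candidates during the scan, we remove all three conditions and make the guarantee multiplicative. For up to $2^B$ numbers of $B$ bits, in any order, our deterministic algorithm keeps $O(kB/\sqrt\varepsilon)$ weighted candidates that preserve the variance of every $k$-interval quantizer within a factor $1\pm\varepsilon$. This size is optimal up to a constant, even for summaries built offline. We also determine the bit complexity of finding a $(1+\varepsilon)$-optimal quantizer in one scan, up to a factor $O(\log(B/\varepsilon))$.

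## 1 Introduction

When SGD runs on stochastically quantized samples, the quantization variance enters its convergence bound. Zhang et al. (2017) therefore fit the quantization levels to the data by dynamic programming. For large datasets they give a one-scan variant, and their Theorem 2 bounds its discretization error.

Later work has greatly accelerated the optimization (Ben Basat et al., 2024; White and Singal, 2026; Chi and Lian, 2026). However, the exact and $(1+\varepsilon)$-approximate algorithms in those papers keep the data in memory. Their guarantees for reduced candidate sets allow about twice as many levels as the optimum they are compared with. This leaves a question: *can one scan with small memory achieve nearly optimal variance, with no extra levels and no condition on the data distribution?* We show that it can, and we determine how large the summary must be.

### 1.1 Summary of Technical Contributions

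Take $N$ numbers in $[0,1]$, and let $\mathcal{MV}(Q)$ be their mean variance when they are rounded without bias to the levels $Q$. Let $Q^*$ be optimal with $k$ intervals, and let $\hat Q$ be optimal with levels restricted to a grid of $M$ small intervals. Theorem 2 of Zhang et al. assumes that:

- each small interval has length at most $a/M$;
- each small interval holds at most $bN/M$ points;
- each interval of $Q^*$ crosses at most $cM/k$ small intervals.

It concludes that

$$\mathcal{MV}(\hat Q)-\mathcal{MV}(Q^*)\le \frac{a^2bk}{4M^3}+\frac{a^2bc^2}{Mk}.\tag{1}$$

**Our Results.** We mark guarantees with **(+)** and impossibility results with **(–)**.

**(+) Fixed Candidates.** The right side of (1) can be replaced by $ab/(2M^2)$, and the third condition can be dropped. The constant $1/2$ is optimal (Theorem 1).

**(+) Adaptive Candidates.** Our main result is a deterministic one-scan algorithm with

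$$\mathcal{MV}(\hat Q)\le(1+\varepsilon)\,\mathcal{MV}(Q^*)\qquad\text{using}\qquad M=O(kB/\sqrt\varepsilon)$$

candidates and $O(M)$ words of memory (Theorem 2). Here $B$ bounds both the bit length of the numbers and $\log_2N$. None of the three conditions is needed. A randomized version uses $O(\log(B/\varepsilon))$ bits per candidate (Theorem 3).

**(–) Limits.** Any weighted point set that preserves all variances needs $\Omega(kB/\sqrt\varepsilon)$ points in the worst case. Any one-scan algorithm needs $\Omega(kB/\sqrt\varepsilon)$ bits, even if it only outputs one near-optimal quantizer (Theorem 4).

| Method | Words held | Intervals used | Guarantee against $Q^*$ |
|---|---|---|---|
| Zhang et al. (2017) | $O(M)$ during the scan | $k$ | additive, bound (1) |
| Ben Basat et al. (2024), grid | $O(M)$ during the scan | $2k-1$ | additive $1/(4M^2)$ |
| White and Singal (2026) | entire input | $k$ | factor $1+\varepsilon$ |
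| Chi and Lian (2026) | entire input | $k$ | exact |
| **Theorem 1** | $O(M)$ during the scan | $k$ | additive $ab/(2M^2)$ |
| **Theorem 2** | $O(kB/\sqrt\varepsilon)$ | $k$ | factor $1+\varepsilon$ |

All proofs are in the supplemental materials.

## 2 Fixed Candidate Points

**Problem Setting.** Let $\mu$ be a finite set of points in $[0,U]$ with nonnegative weights. Input points have weight one. A *$k$-quantizer* $Q$ is a list of real levels $0=q_0<\dots<q_r=U$ with $r\le k$. Define

$$V(u,v)=\int_{[u,v]}(v-x)(x-u)\,d\mu(x),\qquad \operatorname{err}(\mu,Q)=\sum_{j=1}^rV(q_{j-1},q_j).$$

We put $V(v,u)=V(u,v)$ and write $\mathrm{OPT}_k$ for the minimum error. After rescaling to $[0,1]$, the mean variance is $\mathcal{MV}(Q)=\operatorname{err}(\mu,Q)/(NU^2)$.

**Lemma 1** (Zhang et al., 2017, Lemma 3, with weights). *Some optimal $k$-quantizer has all its levels in $\operatorname{supp}\mu\cup\{0,U\}$.*

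### 2.1 Rounding the Data

The proof of (1) moves optimal levels to the grid. We move the data instead. Give each input $x_i$ an interval $[u_i,v_i]\subseteq[0,U]$ containing it, and let $X_i\in\{u_i,v_i\}$ have mean $x_i$. Let $\nu$ be the sum of the distributions of the $X_i$. This is a deterministic weighted point set. Define

$$G(t)=\sum_i\big(\mathbb E(t-X_i)_+-(t-x_i)_+\big).$$

The $i$th term is a nonnegative tent function. It vanishes outside $(u_i,v_i)$, has height at most $(v_i-u_i)/4$, and is zero if $x_i$ is an endpoint.

**Lemma 2.** *Let $\Pi(Q)=\sum_j(q_j-q_{j-1})\big(G(q_{j-1})+G(q_j)\big)$. Then*

$$\operatorname{err}(\nu,Q)=\operatorname{err}(\mu,Q)+\Pi(Q)-2\int_0^UG(t)\,dt.\tag{2}$$

*If $\hat Q$ and $Q^*$ are optimal $k$-quantizers for $\nu$ and $\mu$, respectively, then*

$$\operatorname{err}(\mu,\hat Q)\le \operatorname{err}(\mu,Q^*)+\Pi(Q^*).\tag{3}$$

### 2.2 The Discretization Error

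**Theorem 1.** *Suppose each of the $M$ small intervals has length at most $a/M$ and holds at most $bN/M$ points. For every $k$, the best $k$-quantizer on the grid satisfies*

$$\mathcal{MV}(\hat Q)-\mathcal{MV}(Q^*)\le\frac{ab}{2M^2}.$$

*The statement fails for every constant smaller than $1/2$.*

Since $a,c\ge1$, this improves (1) by a factor of at least $2M/k$. It still depends on $b$, which can be as large as $M$ for concentrated data. In that case an additive error can far exceed the optimum.

## 3 Adaptive Candidate Points

From now on $U=2^B$ with $B\ge2$, and the input is a stream of $N\le U$ integers in $[0,U)$. Longer streams are covered by appending zero bits to each number. We assume $k\le U$ and $0<\varepsilon<1$. A word has $O(B)$ bits.

**Theorem 2.** *There is a deterministic one-scan algorithm that outputs a weighted set $\nu$ of at most $M=O(kB/\sqrt\varepsilon)$ points with the following properties.*

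1. *Every $k$-quantizer $Q$ satisfies $|\operatorname{err}(\nu,Q)-\operatorname{err}(\mu,Q)|\le\varepsilon\operatorname{err}(\mu,Q)$.*
2. *For every $k'\le k$, an optimal $k'$-quantizer for $\nu$ has error at most $(1+\varepsilon)\mathrm{OPT}_{k'}$ on $\mu$.*

*The algorithm uses $O(M)$ words and $O((N+M)B)$ time, including the computation of one such quantizer.*

### 3.1 Cells and Capacities

A *cell* is a dyadic interval $I=[l,l+d)\subseteq[0,U)$, where $d=|I|\ge1$ is a power of two dividing $l$. The cells form a binary tree with root $[0,U)$.

Each point read so far is assigned to a cell containing it. Let $n(I)$ count the points assigned to $I$, and let $s(I)=\sum_{I'\subseteq I}n(I')$. We store the tree of cells with $s(I)>0$. Each node holds $n(I)$ and the sum of its assigned points. These values determine the set $\nu$ obtained by rounding every point to the endpoints of its cell.

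The main design choice is how many points a cell may absorb. We let this depend on the data to both sides of the cell at all larger scales, and on a parameter $\lambda$ that will remain at most $2\,\mathrm{OPT}_k/k$.

For a non-root cell $K$ of length $d$, define

$$w^\pm(K)=\min\Big\{s(K\pm2d)+s(K\pm3d),\ \frac{\lambda}{d^2}\Big\}.$$

Here $K+z$ is a translate of $K$, and $s=0$ outside the root. We call $(K-2d)\cup(K-3d)$ the *left window* of $K$. At the root, set $w^\pm=\lambda/U^2$. With $\alpha=\log_2(3/2)$, the *capacity* of a cell $J$ is

$$W(J)=\min\{W^-(J),W^+(J)\},\qquad W^\pm(J)=\sum_{K\supseteq J}\Big(\frac{|K|}{|J|}\Big)^{\alpha}w^\pm(K).\tag{4}$$

Having $\alpha<1$ makes errors summable along a path in the tree. Having $\alpha>0$ limits how far the tree grows around a concentration of data.

### 3.2 The Algorithm

Let $m$ be the smallest power of two with $m^2\ge192/\varepsilon$. If $m\ge U$, the exact histogram satisfies Theorem 2, so assume $m<U$. Let $T=C_1kBm$ for a sufficiently large absolute constant $C_1$.

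For $|I|\le U/m$, let $I^\uparrow$ be the ancestor of $I$ of length $m|I|$. Such a node is *light* if $s(I)\le W(I^\uparrow)/m$. To *prune*, first mark all light nodes. Then each maximal light node takes over all points in its subtree, and its descendants are deleted.

> **Algorithm 1.** Start with an empty tree and $\lambda=0$. For each input $x$:
>
> 1. Assign $x$ to $[x,x+1)$, creating any missing nodes.
> 2. If the tree has more than $2T$ nodes:
>    - set $\lambda\leftarrow\max\{\lambda,1/k\}$ and prune;
>    - while more than $T$ nodes remain, double $\lambda$ and prune again.
>
> At the end, output $\nu$.

Theorem 2 rests on two properties of the capacities. The first controls the error accumulated over all prunings.

**Lemma 3.** *For the final data and the final $\lambda$, all distinct $t,y\in[0,U]$ satisfy*

$$G(t)\le\frac{16}{m^2}\cdot\frac{V(y,t)+\lambda}{|t-y|}.$$

The second controls the size of the tree.

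**Lemma 4.** *Suppose $\lambda\ge\max\{1,\mathrm{OPT}_k\}/k$ for the data read so far. For any assignment of these points to cells containing them,*

$$\sum_J\min\Big\{1,\frac{s(J)}{W(J)}\Big\}\le C_0kB,$$

*where the sum is over all cells and $C_0$ is an absolute constant.*

**Application to Training.** The double-sampling analysis of Zhang et al. depends on the quantization variance $\mathbb E\|Q(\mathbf a)-\mathbf a\|^2$ of a sample $\mathbf a$. This variance is a sum over features. One copy of Algorithm 1 per feature therefore brings its dataset average within $1+\varepsilon$ of the best value attainable with $k$ intervals per feature.

### 3.3 Low-Precision Counters

The weights in the tree can themselves be stochastically quantized.

**Theorem 3.** *A randomized one-scan algorithm achieves properties 1 and 2 of Theorem 2 with probability at least $1-2^{-B}$, using*

$$O\Big(\frac{kB}{\sqrt\varepsilon}\log\frac B\varepsilon\Big)\ \text{bits}.$$

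We do not claim the running time of Theorem 2 for this version.

## 4 Limits of a Single Scan

The factors $k$, $B$ and $\varepsilon^{-1/2}$ are all needed simultaneously.

**Theorem 4.** *Let $k\ge3$, $\varepsilon\le2^{-10}$ and $k/\varepsilon\le2^{B/6}$.*

1. *Any one-scan algorithm that, on every input, returns a $(1+\varepsilon)$-optimal $k$-quantizer with probability at least $2/3$ uses $\Omega(kB/\sqrt\varepsilon)$ bits.*
2. *For some input, every nonnegatively weighted set with property 1 of Theorem 2 has $\Omega(kB/\sqrt\varepsilon)$ points.*

The hard input has $\Theta(k)$ blocks. Each block hides $\Theta(\varepsilon^{-1/2})$ bits at each of $\Theta(B)$ scales. A suffix of the stream can steer the optimal level to any one of these hidden positions.

## 5 Related Work

**Optimal Stochastic Quantization.** Ben Basat et al. (2024) proved that $V$ satisfies the quadrangle inequality and obtained an $O(kN)$ algorithm for sorted data. The path algorithm of Chi and Lian (2026) reduces this to $O(N\log(k+1))$. The objective is also studied under the name dual quantization (Pagès and Wilbertz, 2012).

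The closest work is that of White and Singal (2026). They give a $(1+\varepsilon)$-approximation in $O(N\log(N/\varepsilon))$ time. Using data-dependent coresets, they also obtain this factor with $2k-1$ intervals in $O(N\log k+k\sqrt{N/\varepsilon}\log(N/\varepsilon))$ time. Their coreset of size $O(k/\sqrt\varepsilon)$ is for a different objective, the largest variance of a single point.

**Streaming Summaries.** The pruned dyadic tree comes from the q-digest (Shrivastava et al., 2004). Cormode et al. (2006) let its capacities depend on the mass to one side of a node. The function $G$ is the error in a sum of hinge functions. Andoni et al. (2020) approximate such sums in a stream, with space $\tilde O(\varepsilon^{-1/2})$ for additive error and $\tilde O(\varepsilon^{-2})$ for multiplicative error. We use their idea of limiting both the length and the mass of a cell, and, as they do, we prove lower bounds through indexing. Our new ingredients are the two-sided capacities (4), their analysis, and the multiscale hard input.

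**Other Related Work.** Property 1 of Theorem 2 is a coreset guarantee in the sense of Har-Peled and Mazumdar (2004). Their merge-and-reduce method for streams loses logarithmic factors, which Algorithm 1 avoids. The counters in Theorem 3 follow Morris (1978) and Csűrös (2010). Wang et al. (2026) use compact encodings of coresets for other streaming problems.

## 6 Discussion

One scan suffices for nearly optimal stochastic quantization with no condition on the distribution or order of the data. In the range of Theorem 4, the worst-case summary size is $\Theta(kB/\sqrt\varepsilon)$.

A factor $\log(B/\varepsilon)$ remains between our upper and lower bounds in bits. The gains concern accuracy and memory, and we do not improve the best running times for data already in memory. Our constants are not tuned, and we report no experiments.

# Supplemental Materials

## A Fixed Candidate Points

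**Proof of Lemma 1.** With the other levels fixed, the error is affine in a level as long as it crosses no data point or other level. So a level outside $\operatorname{supp}\mu\cup\{0,U\}$ can be moved, without increasing the error, until it reaches a data point or merges with another level. Repeat this step. ∎

**Proof of Lemma 2.** Let $f_Q(x)$ be the variance of rounding $x$ to $Q$. Its second derivative is $-2$ between levels, and its slope jumps by $q_{j+1}-q_{j-1}$ at $q_j$. Hence, for an affine function $\ell$,

$$f_Q(x)=\ell(x)+\sum_{0<j<r}(q_{j+1}-q_{j-1})(q_j-x)_+-2\int_0^U(t-x)_+\,dt.$$

Integrate against $\nu-\mu$. The affine part vanishes by unbiasedness, and $G(0)=G(U)=0$. This gives (2).

The last term of (2) does not depend on $Q$, so $\hat Q$ minimizes $\operatorname{err}(\mu,\cdot)+\Pi$. Since $\Pi\ge0$, inequality (3) follows. ∎

**Proof of Theorem 1.** Take $U=1$ and round each point to the ends of its small interval. Then

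$$G\le\frac{bN}{M}\cdot\frac a{4M},\qquad \Pi(Q^*)\le2\max G\le\frac{abN}{2M^2}.$$

By Lemma 1, $\nu$ has an optimal quantizer on the grid. Now (3) gives the upper bound.

For sharpness, fix integers $k\ge2$ and $\beta\ge1$, and let $N\to\infty$ through multiples of $k$. Put $n=\beta N$. The data are $i/N$ for $0\le i<N$. The interior grid points are $(j-\frac12)/n$ for $1\le j\le n$. We may take $M=n+1$, $a=M/n$ and $b=M/N$, so that $ab/(2M^2)=\beta/(2n^2)$.

Identity (2) also holds for continuous measures, with the same proof. Apply it to Lebesgue measure rounded to multiples of $1/N$. If $Q$ has interval lengths $L_j$, we obtain

$$\mathcal{MV}(Q)=\frac16\sum_jL_j^3+\Pi(Q)-\frac1{6N^2},$$

where $\Pi$ is formed from $G(t)=z(1/N-z)/2$ with $z=t\bmod(1/N)$.

Equally spaced levels have $\Pi=0$. Every interior grid point has $G\ge(2\beta-1)/(8n^2)$. Using the lengths of $\hat Q$, the discretization error is therefore at least

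$$\frac16\Big(\sum_jL_j^3-\frac1{k^2}\Big)+(2-L_{\rm first}-L_{\rm last})\frac{2\beta-1}{8n^2}.$$

Both terms are nonnegative, and their sum tends to zero by the upper bound. Strict convexity then forces every $L_j\to1/k$. The ratio of the error to $ab/(2M^2)$ is thus at least $(1-\frac1k)(1-\frac1{2\beta})-o(1)$. This is arbitrarily close to one for large $k$ and $\beta$. ∎

## B Adaptive Candidate Points

### B.1 Proof of Lemma 3

Define $\bar w^\pm$, $\bar W^\pm$ and $\bar W$ as in Section 3.1, using the final $\lambda$ and the true final counts $\mu(I)$ in place of $s(I)$. These quantities dominate their counterparts at every earlier time.

For $|I|>1$, the count $n(I)$ increases only when $I$ is light and takes over its subtree. Hence $n(I)\le\bar W(I^\uparrow)/m$ if $1<|I|\le U/m$, and $n(I)=0$ if $|I|>U/m$. Points in unit cells contribute nothing to $G$. Therefore

$$G(t)\le\frac14\sum_{I\ni t,\ |I|>1}|I|\,n(I)\le\frac1{4m^2}\sum_{J\ni t}|J|\,\bar W(J).\tag{5}$$

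Suppose $y<t<U$ and put $D=t-y$. Exchange the sums in (4) and use $\sum_{j\ge0}(3/4)^j=4$ to get

$$\sum_{J\ni t}|J|\,\bar W^-(J)\le4\sum_{K\ni t}|K|\,\bar w^-(K).\tag{6}$$

The cells $K$ with $d=|K|>D/8$, which include the root, contribute at most $\sum_d\lambda/d\le16\lambda/D$ to the last sum.

If $d\le D/8$, every point $x$ in the left window of $K$ satisfies $d<t-x<4d\le D/2$. In particular $x-y>D/2$. The total contribution of such a point, over all these cells, is at most

$$\sum_{d<t-x}d\le2(t-x)\le\frac{4(t-x)(x-y)}D,$$

where $d$ ranges over powers of two. Summing over the points gives at most $4V(y,t)/D$.

Thus (6) is at most $64(V(y,t)+\lambda)/D$, and (5) gives the claim. For $y>t$, use $\bar W^+$ in the same way. For $t=U$, we have $G(t)=0$. ∎

### B.2 Proof of Lemma 4

Since $\min\{1,s/W\}\le\min\{1,s/W^-\}+\min\{1,s/W^+\}$, we may treat the two signs separately. We treat $W^-$. The argument uses only that points lie in the closures of their cells, so reflection gives the bound for $W^+$.

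**Step 1: Pieces of small variance.** The function $V$ is continuous, and $V(u,v)\ge V(u,z)+V(z,v)$ for $u\le z\le v$. Sweep each interval of an optimal quantizer from left to right, cutting whenever the variance of the current piece reaches $\lambda$. This gives at most $k+\mathrm{OPT}_k/\lambda\le2k$ pieces $[u,v]$, each with $V(u,v)\le\lambda$.

Call $J=[l,l+L)$ *regular* for $[u,v]$ if $[l-L,l+L]\subseteq[u,v]$. If $J$ is regular for no piece, then $(l-L,l+L)$ contains an endpoint of a piece. There are at most $2(2k+1)(B+1)$ such cells, and each contributes at most one. It remains to show that the regular cells of one piece contribute $O(B)$.

**Step 2: A potential.** Fix a piece $[u,v]$. For each cell $I\subseteq[u,v]$, with left endpoint $l_I$, put

$$\omega_I=(l_I-u)\,n(I),\qquad p_I=l_I+3|I|.$$

Define

$$\Phi(\tau)=\frac\lambda{U^2}+\sum_I\omega_I(\tau-p_I)_+^\alpha,\qquad \Psi_L(\tau)=\sum_{I:\ 0<\tau-p_I<6L}\omega_I(\tau-p_I)^\alpha .$$

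We claim that every regular $J=[l,l+L)$ satisfies

$$\min\Big\{1,\frac{s(J)}{W^-(J)}\Big\}\le\frac{5\,\Psi_L(\tau)}{\Phi(\tau)}\qquad\text{for all }\tau\in[l+4L,\,l+5L).\tag{7}$$

Write $\Phi(\tau)=\Phi_{\rm near}+\Phi_{\rm far}$. The near part consists of the terms with $p_I>l-L$. The far part consists of the other terms and the constant.

Every $I\subseteq J$ has $l<p_I\le l+3L$, so

$$\Psi_L(\tau)\ge\Phi_{\rm near}\ge(l-u)L^\alpha s(J).\tag{8}$$

Now let $I$ be far. It lies to the left of $J$, with a gap of at least $2|I|+L$. The cells of length $\max\{|I|,L\}$ containing $I$ and $J$ are therefore distinct and nonadjacent. Let $d$ be the largest length at which the cells containing $I$ and $J$ are distinct and nonadjacent. Their parents are equal or adjacent, so these two cells differ by a shift of $2d$ or $3d$. Hence $I$ lies in the left window of the cell $K\supseteq J$ of length $d$. It also follows that $\tau-p_I\le8d$.

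Fix a cell $K$ that arises in this way, and let $\Sigma_K$ be the sum of $\omega_I$ over the associated far cells. We bound $\Sigma_K$ in two ways.

- Since $l_I\le l$, we have $\Sigma_K\le(l-u)\big(s(K-2d)+s(K-3d)\big)$.
- Every point $x$ assigned to one of these cells has $x-u\ge l_I-u$ and $v-x\ge d$. Also $d\le l-u$. Hence $\Sigma_K\le V(u,v)/d\le(l-u)\lambda/d^2$.

Together these give $\Sigma_K\le(l-u)w^-(K)$. The constant $\lambda/U^2$ is the value of $w^-$ at the root, and $l-u\ge1$. Since $8^\alpha=27/8<4$,

$$\Phi_{\rm far}\le(l-u)\sum_{K\supseteq J}(8|K|)^\alpha w^-(K)\le4(l-u)L^\alpha W^-(J).\tag{9}$$

By (8) and (9),

$$\frac{\Psi_L(\tau)}{\Phi(\tau)}\ge\frac{\Phi_{\rm near}}{\Phi_{\rm near}+\Phi_{\rm far}}\ge\frac{s(J)}{s(J)+4W^-(J)},$$

which proves (7).

**Step 3: Summing over scales.** Average (7) over $\tau$. For a fixed $L$, the ranges of $\tau$ belonging to different cells are disjoint subsets of $[0,5U]$. The regular cells therefore contribute at most

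$$5\int_0^{5U}\frac1{\Phi(\tau)}\sum_L\frac{\Psi_L(\tau)}L\,d\tau.$$

For $z>0$, the sum of $1/L$ over powers of two $L>z/6$ is at most $12/z$. Thus, for all but finitely many $\tau$,

$$\sum_L\frac{\Psi_L(\tau)}L\le12\sum_{I:\ p_I<\tau}\omega_I(\tau-p_I)^{\alpha-1}=\frac{12}\alpha\,\Phi'(\tau).$$

The function $\Phi$ is positive and absolutely continuous. So the contribution is at most

$$\frac{60}\alpha\ln\frac{\Phi(5U)}{\Phi(0)}\le\frac{60}\alpha\ln(1+5U^6)=O(B).$$

Here we used $\sum_I\omega_I\le NU\le U^2$ and $\lambda\ge1/k\ge1/U$. ∎

### B.3 Proof of Theorem 2

**Size.** After a pruning, no internal node is one that was marked light. Fewer than $m$ cells are longer than $U/m$. For a given $J$, there are at most $m$ cells $I$ with $I^\uparrow=J$, and their values $s(I)$ sum to at most $s(J)$. So at most $m\min\{1,s(J)/W(J)\}$ of them fail to be light.

If $\lambda\ge\max\{1,\mathrm{OPT}_k\}/k$, Lemma 4 shows that a pruning leaves at most $2m(1+C_0kB)+1\le T$ nodes. Hence $\lambda$ is doubled only when $\lambda<\mathrm{OPT}_k/k$ for the current data.

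When $\lambda$ first becomes $1/k$, the unpruned tree has more than $2T\ge(k+1)(B+1)$ nodes. The data then contain more than $k+1$ distinct integers, so $\mathrm{OPT}_k\ge1$ by Lemma 1. Since $\mathrm{OPT}_k$ never decreases as points arrive, at all times

$$k\lambda\le2\,\mathrm{OPT}_k.\tag{10}$$

In particular, the doubling loop terminates. The tree always has $O(T)$ nodes, so $\nu$ has $O(kB/\sqrt\varepsilon)$ points.

**Accuracy.** Let $[u,v]$ be an interval of a $k$-quantizer $Q$. Apply Lemma 3 at each endpoint, taking $y$ to be the other endpoint. This gives

$$(v-u)\big(G(u)+G(v)\big)\le\frac{32}{m^2}\big(V(u,v)+\lambda\big).$$

For $t\in[u,v]$, take $y$ to be the farther endpoint. Integrating over $t$ gives

$$2\int_u^vG\le\frac{64}{m^2}\big(V(u,v)+\lambda\big).$$

Summing over the intervals and using (10), we obtain

$$\Pi(Q)\le\frac{96}{m^2}\operatorname{err}(\mu,Q),\qquad 2\int_0^UG\le\frac{192}{m^2}\operatorname{err}(\mu,Q).$$

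These two nonnegative terms enter (2) with opposite signs, which proves property 1. Property 2 follows from (3), since every $k'$-quantizer is a $k$-quantizer.

**Time.** An insertion takes $O(B)$ time. A pruning takes $O(T)$ time, as follows.

- Compute $s$ from the leaves upward.
- Find each window among the three neighboring entries on that side in the sorted list of nodes of the same length.
- Compute $W^\pm(J)=w^\pm(J)+\frac32W^\pm(\text{parent of }J)$ from the root downward.
- Find $I^\uparrow$ on the stack of a depth-first traversal.

All values are rationals with $O(B)$ bits. At least $T/(B+1)$ insertions separate consecutive executions of the body of step 2. By (10) and $\mathrm{OPT}_k\le U^3$, there are $O(B)$ doublings in total. The scan therefore takes $O((N+T)B)$ time.

By Lemma 1, optimizing for $\nu$ is a shortest-path problem with a prescribed number of edges on $\operatorname{supp}\nu\cup\{0,U\}$. Prefix sums give each edge weight in constant time. The weights satisfy

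$$V(x_1,x_3)+V(x_2,x_4)\le V(x_1,x_4)+V(x_2,x_3)\qquad(x_1<x_2<x_3<x_4).$$

Ben Basat et al. (2024) prove this point by point, so it holds for weighted data. Under this inequality, Theorem 1.2 of Chi and Lian (2026) finds a shortest path with any prescribed number of edges deterministically, in $O(M\log M)$ time and $O(M)$ space. Finally, $\log M=O(B)$. ∎

## C Low-Precision Counters

**Proof of Theorem 3.** Run Algorithm 1 with $m$ and $T$ enlarged by suitable constant factors. If $m\ge U$, the exact histogram already fits in $O(mB)$ bits. So assume $m<U$, which gives $\log(1/\varepsilon)=O(B)$.

**Representation.** Each node stores two counters, one for the weight at each of its endpoints. An insertion adds one to the left counter of a unit cell.

A subtree is collapsed from the leaves upward. A child passes the weight at its shared endpoint to its parent in full. It splits the weight at the parent's midpoint equally between the parent's endpoints. With exact counters this reproduces $\nu$, because an unbiased distribution on two given points is unique.

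We use floating-point counters whose relative spacing is at most $\theta$. When a counter with value $y$ receives an increment $z\ge0$, it rounds $y+z$ without bias to an adjacent floating-point number.

**One counter.** Let $Z$ be the sum of the increments received so far. Even though increments are chosen adaptively, $y-Z$ is a martingale. A step has size at most $\theta(y+z)$. Its conditional variance is at most $\theta(y+z)z$, because the lower neighbor of $y+z$ is at least $y$.

Put $\delta=\varepsilon/(40B)$ and fix a power of two $R$. Stop the process just before $Z$ would exceed $2R$, or just after $|y-Z|$ exceeds $\delta R$. The stopped martingale has steps at most $3\theta R$ and total conditional variance at most $6\theta R^2$.

We use Freedman's inequality (1975): a martingale started at zero, with steps bounded by $\rho$ and total conditional variance at most $v$, ever reaches absolute value $x$ with probability at most $2\exp(-x^2/(2v+2\rho x/3))$. Here the probability that $|y-Z|$ exceeds $\delta R$ is at most $2\exp(-\delta^2/(14\theta))$.

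**All counters.** At most $2N(B+1)$ counters are ever created. Take $\theta$ to be a small constant times $\delta^2/B$. With probability at least $1-2^{-B}$, a union bound excludes the above event for every counter and every power of two $R\in[2^{-B-1},2^{B+1}]$.

Assume this outcome. Compare each counter with its exact weight under the same sequence of collapses. Nonzero exact weights lie in $[2^{-B},2^B]$. We show by induction on the height $h$ of a cell that its counters are within factors $(1\pm\delta)^{h+1}$ of their exact weights.

The sum $Z$ is exact for $h=0$, and is within factors $(1\pm\delta)^h$ in general by the inductive hypothesis. If it is nonzero, it therefore lies in one of the covered ranges $[R,2R]$. Then $|y-Z|\le\delta R\le\delta Z$, completing the induction. Thus every counter has relative error at most $\varepsilon/10$.

**Decisions.** The values of $s$ and $W$ computed from the counters are within a factor two of the exact ones. A node marked light has $s(I)\le4W(I^\uparrow)/m$. An unmarked node with $|I|\le U/m$ has $s(I)>W(I^\uparrow)/(4m)$.

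The error and size estimates of Section B therefore lose at most a factor four. With the enlarged $m$ and $T$, the exact weights satisfy property 1 with $\varepsilon/10$. The stored weights then satisfy it with $\varepsilon/4$. This also gives property 2, since $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$.

**Storage.** List the nodes in preorder. Each has two bits indicating its children, one mark bit, and two counters of $O(\log(B/\varepsilon))$ bits. Cell addresses and the values of $s$ and $W$ can be recomputed by traversing this list with $O(B)$ scratch bits. An optimal quantizer can be found by enumeration with $O(kB)$ further bits. The algorithm aborts if it would exceed its memory bound, which happens only on the failure event. ∎

## D Lower Bounds

We prove Theorem 4. In this section set

$$m=\Big\lfloor\frac1{32\sqrt\varepsilon}\Big\rfloor,\qquad F=\lfloor B/12\rfloor,\qquad g=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad S=2^{\lfloor B/3\rfloor}.$$

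The hypotheses give $gFm=\Omega(kB/\sqrt\varepsilon)$ and

$$64km^24^F\le2^{B/3}/16\le S.\tag{11}$$

### D.1 The Hard Input

**The prefix.** Insert $S^2$ copies of each *separator* $S,2S,\dots,(k-1-g)S$. The *blocks* are $[(r-1)S,rS]$ for $1\le r\le g$. Positions in a block are measured from its left end.

Order the indices $i=(e,j)$, with $0\le e<F$ and $0\le j<m$, lexicographically. Put $h_i=2^e$ and $p_i=4^{F-e}$. Given bits $\sigma_{r,i}$, insert into block $r$ exactly $p_i$ copies of

$$x_{r,i}=h_i(2m+2j+\sigma_{r,i}).$$

These positions increase strictly with $i$ and satisfy $2\le x_{r,i}<4mh_i\le S/2$. Let $t_i=\sum_{i'>i}p_{i'}$. Geometric sums give

$$t_i+p_i\le\tfrac43mp_i,\qquad\sum_{i'\ge i}p_{i'}x_{r,i'}\le8m^2h_ip_i.\tag{12}$$

In particular, $X_r:=\sum_ip_ix_{r,i}\le8m^24^F\le S/4$.

**The suffix for index $i$.** Insert $z=S(t_i+p_i/2)$ copies of position $1$ into every block. This suffix does not depend on $\sigma$. By (11), the whole stream has at most $2kS^2\le U$ items, all smaller than $U$.

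Fix $i$, write $h=h_i$ and $p=p_i$, and put $\Delta=Shp/8$. In the coordinates of block $r$, let $\varphi_r(q)=V(0,q)+V(q,S)$. Away from data points,

$$\varphi_r'(q)=X_r+z-S\cdot\#\{\text{points in }(q,S)\}.$$

This is at least $Sp/2$ to the right of $x_{r,i}$ and at most $-Sp/4$ to its left. Hence

$$\varphi_r(q)\ge\varphi_r(x_{r,i})+\frac{Sp}4\,|q-x_{r,i}|\qquad(0\le q\le S).\tag{13}$$

By (12),

$$\varphi_r(x_{r,i})\le x_{r,i}(X_r+z)+S\sum_{i'>i}p_{i'}x_{r,i'}\le16m^2Shp=128m^2\Delta.$$

The separators and the points $x_{r,i}$ form $k-1$ interior levels. Therefore

$$\mathrm{OPT}_k\le A:=\sum_r\varphi_r(x_{r,i})\le128gm^2\Delta,\qquad\text{and so}\qquad\varepsilon A\le g\Delta/8.\tag{14}$$

Say that $Q$ *locates* block $r$ if it has exactly one level inside the block, and this level is at distance less than $h/2$ from $x_{r,i}$. Every $k$-quantizer with integer levels satisfies

$$\operatorname{err}(\mu,Q)\ge A+\Delta\cdot\#\{\text{blocks not located}\}.\tag{15}$$

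To see this, first suppose that $Q$ contains every separator and has a level inside every block. It then has exactly one level inside each block, and (15) follows from (13).

Otherwise the error is at least $S^2/2$. Indeed, a missed separator costs at least $S^2$. If no separator is missed, a block with no interior level costs $\varphi_r(S)\ge S^2p/8\ge S^2/2$. On the other hand, $A+g\Delta\le17gm^2S4^F\le S^2/2$ by (11). This proves (15).

### D.2 Proof of Part 1

Choose $\sigma$ uniformly at random, and let $Y$ be the memory state after the prefix. To guess the bits with index $i$, continue the algorithm from $Y$ on the suffix for $i$.

Replace each returned level $q$ by $\tilde q=\lfloor q+\xi\rfloor$, using a single uniform $\xi\in[0,1)$. This standard correlated rounding does not increase the expected error on integer data. An integer $x$ between consecutive levels $u,v$ remains between $\tilde u,\tilde v$, and

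$$\mathbb E(\tilde v-x)(x-\tilde u)=(v-x)(x-u)-\operatorname{Cov}(\tilde u,\tilde v).$$

The covariance is nonnegative because both variables are nondecreasing in $\xi$.

Conditional on the algorithm succeeding, (14) and (15) show that at most $g/8$ blocks fail to be located in expectation. A located block reveals $\sigma_{r,i}$, since its two possible positions are $h$ apart. The probability of a wrong guess, averaged over $r$ and $i$, is thus at most $\frac13+\frac23\cdot\frac18=\frac5{12}$.

Let $H_2$ be the binary entropy function. Independence of the bits, Fano's inequality and concavity of $H_2$ bound the mutual information:

$$I(\sigma;Y)\ge\sum_{r,i}I(\sigma_{r,i};Y)\ge gFm\big(1-H_2(5/12)\big)=\Omega(kB/\sqrt\varepsilon).$$

The state $Y$ must have at least this many bits. ∎

### D.3 Proof of Part 2

Take the prefix with $\sigma=0$, and let $\nu$ satisfy property 1 for it. Adding the suffix for $i$ to both the data and $\nu$ preserves that property.

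Consider quantizers made of all the separators and one level $q_r$ in each closed block. Their error on the augmented $\nu$ is, up to a constant, a sum of piecewise affine functions of the individual $q_r$. So some minimizer places each $q_r$ at a point of $\nu$ or at position $0$, $1$ or $S$.

The true error of this minimizer is at most $\frac{1+\varepsilon}{1-\varepsilon}A\le(1+3\varepsilon)A$. By (13) and (14), at least $5g/8$ of its levels satisfy $|q_r-x_{r,i}|<h_i/2$.

The open intervals of radius $h_i/2$ around the points $x_{r,i}$ avoid positions $0$, $1$ and $S$. They are also pairwise disjoint over all $(r,i)$. For each of the $Fm$ indices, at least $5g/8$ of these intervals therefore contain a point of $\nu$. Hence

$$|\operatorname{supp}\nu|\ge\tfrac58\,gFm=\Omega(kB/\sqrt\varepsilon).\qquad∎$$
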